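\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\SA}{\ensuremath{\mathrm{SA}^{=}}}
\newcommand{\Red}{\mathit{Red}}
\newcommand{\Blue}{\mathit{Blue}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The semijoin algebra and the limits of\\ sorting and scanning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Every query of the semijoin algebra with equality conditions can be
  evaluated by a fixed composition of sorting operations and scans,
  each scan being performed by a finite cursor machine. We prove the
  converse for unions of conjunctive queries without constants,
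  assuming only that the memory of the machines is bounded by some
  function of the number of tuples. In particular, no such composition
  detects triangles. We also show that none tests transitivity. This
  solves the problem, posed by Grohe et al.\ in 2007, of finding a
  Boolean relational algebra query beyond the reach of sorting and
  scanning. For unions of conjunctive queries, the lower bound also
  holds for randomized machines on databases with $N$ tuples and
  values in $\{1,\ldots,N\}$, provided the memory has $o(N)$ bits.
\end{abstract}

\section{Introduction}

A query processor works best when it can get by with sorting its
tables and scanning them a few times, so that no intermediate result
is much larger than the input. Semijoins are the standard way of
achieving this. A semijoin on equality conditions takes two sorts and
a merge, and a Boolean acyclic query takes a fixed number of
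semijoins~\cite{Yan81}. It is natural to ask whether anything is lost
by relying on them. If a query cannot be answered by semijoins, can it
still be answered by some other use of sorting and scanning?

The semijoins themselves are well understood. Bernstein, Chiu and
Goodman~\cite{BC81,BG81} determined which conjunctive queries semijoin
programs can solve. Leinders, Tyszkiewicz and Van den
Bussche~\cite{LTV04} studied the whole semijoin algebra. They matched
its equality fragment \SA{} with the guarded fragment of first-order
logic, and they proved two properties of a binary relation $R$
inexpressible: transitivity, and $R=\pi_1(R)\times\pi_2(R)$. Later,
\SA{} was shown to contain every relational algebra query that has an
expression with intermediate results of linear size~\cite{LV07}.

To study the operational question, Grohe, Gurevich, Leinders,
Schweikardt, Tyszkiewicz and Van den Bussche~\cite{FCM} introduced
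\emph{finite cursor machines} (FCMs). Such a machine moves a fixed
number of cursors forward over lists of tuples, and may apply
arbitrary functions to what it reads. They showed that compositions of
FCMs and sorting operations compute all of \SA{}, and they proved lower
bounds for the case where only the input is sorted. They also observed
that these compositions go beyond the semijoin algebra. For instance,
they can compare cardinalities and decide whether
$R=\pi_1(R)\times\pi_2(R)$. Inexpressibility proofs based on the
semijoin game of~\cite{LTV04} therefore do not carry over. Grohe et
al.\ left open whether there is \emph{any} Boolean relational algebra
query that no composition of sorting operations and FCMs can compute,
with either constant or sublinear memory. For constant memory they gave
an answer under a complexity assumption, when the built-in functions
are decidable.

We will solve this problem without any complexity assumption, and we
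will locate the boundary exactly for unions of conjunctive queries
without constants. Such a query is computable by a fixed composition
of FCMs and sorting operations if and only if it is expressible in
\SA{}. So already the triangle query is not computable. Neither is
transitivity. Both results hold for every memory bound that depends
only on the number of tuples.

With so much memory, the hard databases must use specially chosen data
values. Our underlying lower bound has no such requirement. It
concerns databases with $N$ tuples and values in $\{1,\ldots,N\}$, and
a more liberal model with a constant number of stages of linear
length. This model allows randomization, computed values and arbitrary
sort orders. Its main restriction is that a step can pass only $b$
bits from its $s$-bit memory to the part of the program that moves
cursors and writes records. For a union of conjunctive queries outside
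\SA{} we show that $s\cdot 2^{O(b)}>N$, and for transitivity that
$s^2\cdot 2^{O(b)}>N$.

To our knowledge, no unconditional lower bound for a Boolean
relational algebra query was known for FCMs with intermediate sorting.
Cyclic queries are believed to need superlinear time on a RAM, but the
known proofs rest on hypotheses from fine-grained
complexity~\cite{BDG07,BB13,Men25}. The unconditional bounds for
read/write streams~\cite{GS05,BJR07} and for constant-time PRAMs
(see~\cite{KSS23}) apply to resources that do not suffice for exact
sorting. The bounds for joins in external memory~\cite{PS14} and in
massively parallel computation~\cite{BKS17} concern the production of
all answer tuples.

Our proof adapts two known ideas. One is the embedded rectangle method
for branching programs, due to Borodin, Razborov and
Smolensky~\cite{BRS93} and developed by Ajtai~\cite{Ajt02} and by
Beame, Saks, Sun and Vee~\cite{BSSV03}. The other is the conditioning
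used in lower bounds for set disjointness~\cite{Raz92,BJKS04}. The
obstacle to using them here is that a sort can apply any of $n!$
permutations to a list of length $n$. We show that, in order to splice
two runs, it is enough that they agree on $O(n)$ bits of information
about each sort. We then construct, from an expander and a projective
plane, instances on which that much information does not determine the
answer.

\section{Preliminaries}

This section recalls the query languages and the machines that we will
compare.

Data values come from an infinite universe. A schema is a finite set of
relation names with positive arities, and a database is a finite set
of facts $R(a_1,\ldots,a_k)$ over a schema. A Boolean query is a query
of arity $0$. We write $[k]$ for $\{1,\ldots,k\}$, and logarithms have
base~$2$.

\begin{definition}[Semijoin algebra, \SA{}]
  The expressions of \SA{} are built from relation names by union,
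  difference, selection with Boolean combinations of equalities
  between columns, projection, and the semijoin
  \[
  E_1\ltimes_\theta E_2=\{\bar a\in E_1\mid \theta(\bar a,\bar b)
  \text{ for some }\bar b\in E_2\},
  \]
  where $\theta$ is a conjunction of equalities. Projections may
  reorder and repeat columns.
\end{definition}

A \emph{conjunctive query} has a body, which is a finite nonempty set
of relational atoms, and a head, which is a tuple of variables from the
body. A \emph{UCQ} is a finite union of conjunctive queries of the same
arity. Homomorphisms between conjunctive queries map head to head. By
Chandra and Merlin~\cite{CM77}, $Q_1$ is contained in $Q_2$ if and only
if there is a homomorphism from $Q_2$ to $Q_1$. A UCQ is
\emph{reduced} if no disjunct is contained in another, and every
homomorphism from a disjunct to itself is an automorphism. Every UCQ
is equivalent to a reduced one.

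\textbf{Proviso.} Conjunctive queries contain no constants.

A body is \emph{acyclic} if it has a join tree. Its \emph{primal
graph} connects two variables when they occur in a common atom. We will
use the following characterization~\cite{BFMY83}: a body is acyclic if
and only if its primal graph has no chordless cycle of length at least
four, and every clique of that graph is contained in an atom.

We now turn to the machines of~\cite{FCM}. We merge their modes and
registers into one state, and their built-in functions into one
arbitrary transition function.

\begin{definition}[Finite cursor machine, plan]
  An \emph{FCM} has a fixed number of input lists of tuples and a fixed
  number of cursors, each starting at the beginning of one list. Its
  state is a bit string. In each step, the state and the tuples (or end
  marks) under the cursors determine a new state and a \emph{move}. The
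  move says which cursors advance by one position, whether a tuple is
  appended to the output list, and if so, which components of the
  tuples under the cursors form it. The machine halts after a step in
  which no cursor advances. It is an \emph{$f$-FCM} if its state has at
  most $f(n)$ bits on all inputs with at most $n$ tuples.

  An \emph{$f$-plan} is a fixed finite sequence of $f$-FCMs and sorting
  operations, each applied to input relations or to earlier results.
  Each sort uses a fixed linear order on tuples. The plan computes a
  query $Q$ if, for every database $D$ and every way of listing its
  relations, the tuples in the last list are exactly those of $Q(D)$.
\end{definition}

\begin{theorem}[Grohe et al.~\cite{FCM}]\label{thm:upper}
  Every \SA{} query is computed by an $O(1)$-plan.
\end{theorem}

\section{Cursor machines versus sort-scan programs}

In this section, we introduce the model for which the lower bounds
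will be proved, and we show that it subsumes plans. Its lists contain
\emph{records}, which may be any objects, including a blank.

\begin{definition}[Sort-scan program]
  Let $c\geq2$ and $b,s,n\geq1$ be integers. A \emph{$(c,b,s)$-program
  of length $n$} has a \emph{memory} of $s$ bits, initially zero, and a
  \emph{log}, which is an initially empty bit string. From an input
  list $L_0$ of $n$ records it computes lists $L_1,L_2,\ldots$ of $n$
  records each, in a fixed sequence of at most $c$ stages. Stage $t$ is
  of one of two kinds.
  \begin{enumerate}
  \item A \emph{sort} obtains $L_t$ by stably sorting a fixed earlier
    list according to a fixed total preorder on records.
  \item A \emph{scan} has $n$ steps. Step $\tau$ reads at most $c$
    positions of earlier lists, which are determined by the log. From
    the log, the memory and the records read, it computes a new memory
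    and appends $b$ bits to the log. It then computes the record
    $L_t[\tau]$ from the extended log and the records read.
  \end{enumerate}
  All functions involved are arbitrary. A \emph{randomized} program is
  a finitely supported probability distribution on programs with the
  same parameters and length.
\end{definition}

The length of the log tells the program which step it is in. Notice
that the memory affects the records written, and the positions read,
only through the log.

An \emph{$N$-database} has at most $N$ facts, with values taken from a
given set of $N$ values. It is presented to a program of length
$n\geq N$ as a list of its facts, in any order, padded with blanks. A
randomized program \emph{computes} $Q$ on $N$-databases if, on each
such list, with probability at least $2/3$ the nonblank records of its
last list are exactly the tuples of the answer. Our queries commute
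with renamings of values and the functions of a program are arbitrary.
So the existence of such a program does not depend on which $N$ values
are given.

\begin{lemma}\label{lem:sim}
  For every $f$-plan there is a constant $c$ such that, for all
  $N\geq1$:
  \begin{enumerate}
  \item over every set of $N$ values, the plan is simulated on
    $N$-databases by a $(c,c,f(cN)+1)$-program of length $cN$;
  \item over some set of $N$ values, the plan is simulated on
    $N$-databases by a $(c,c,1)$-program of length $cN$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Each step of an FCM except the last advances a cursor. Hence, for a
  suitable $c$, all lists of the plan have fewer than $cN$ tuples and
  all its machines make at most $cN$ steps. We pad the lists with
  blanks. After each scan, a stable sort can move the blanks to the
  end. In this way we extract the input relations from $L_0$, and the
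  sorts of the plan are simulated directly.

  An FCM is simulated by one scan, which keeps the state in memory and
  logs the moves. The number of possible moves depends only on the
  plan. The log determines the cursor positions and whether the machine
  has halted. Together with the records read, it determines the output
  tuple; if there is none, we write a blank. This proves the first
  statement.

  For the second, fix $N$ and an infinite sequence of distinct values.
  Let $h$ bound the number of values under the cursors of any machine
  of the plan. What the cursors see is determined by a set of at most
  $h$ values and by a \emph{pattern}, obtained by replacing each value
  with its rank in that set, in the order of the sequence. The number
  of patterns depends only on the plan. Colour each set of at most $h$
  values by a table giving the move and the new state for each
  machine, each state of at most $f(cN)$ bits, and each pattern with
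  that many values. New states of more than $f(cN)$ bits, which do not
  arise in our runs, are all entered as the same symbol. There are
  finitely many colours. By Ramsey's theorem, there is an infinite
  subsequence on which the colour of a set depends only on its size.

  Take $N$ values from this subsequence. A plan creates no new values,
  so each of its steps is now determined by the state and the pattern.
  The simulating scan logs the patterns. The log then determines all
  states and moves, and the memory is not needed. The constant $c$
  does not depend on $N$.
\end{proof}

\section{A cut-and-paste lemma for sort-scan programs}
\label{sec:cut}

In this section, we show how two runs of a program can be combined into
a third.

Let $I$ be a set of $M$ \emph{slots}, divided into left slots and right
slots. An \emph{assignment} is an element $\xi\in[q]^I$. An
\emph{encoding of length $n$} associates with each assignment an input
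list $L_0$ of $n$ records. Each position of this list either holds a
constant record, or is \emph{owned} by a slot $u$ and holds a record
that depends only on $\xi_u$. We fix an encoding and a deterministic
$(c,b,s)$-program, both of length $n$.

In the run on $\xi$, every position of every list has a
\emph{provenance}, which is a set of slots. In $L_0$ it consists of the
owner, if there is one. A sort moves provenances along with records. A
position written by a scan receives the union of the provenances of the
positions read in that step. The \emph{entry} at a position is its
record together with its provenance.

\begin{definition}[Site]
  Cut every scan into \emph{blocks} of $s$ consecutive steps, of which
  the last may be shorter. A \emph{site} is a block, or a pair of
  adjacent positions in a list produced by a sort. A block
  \emph{inspects} the positions read in its steps, and a pair inspects
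  its own two positions. We let $U_\sigma(\xi)$ be the union of the
  provenances of the positions inspected by site $\sigma$ in the run on
  $\xi$, and we say that $\sigma$ \emph{sees} these slots. The number
  of sites that see slot $u$ is denoted by $\nu_u(\xi)$.
\end{definition}

The set of sites does not depend on $\xi$. Provenances in $L_t$ have
size at most $c^t$, and at most $c^{t-1}$ if stage $t$ is a sort. So a
single step or a single pair accounts for at most $c^c$ slots, and
\begin{equation}\label{eq:sites}
  |U_\sigma(\xi)|\leq c^c s,\qquad
  \sum_u\nu_u(\xi)=\sum_\sigma|U_\sigma(\xi)|\leq c^{c+1}n .
\end{equation}

Now let $\chi$ be a colouring of the sites with red and blue. For the
run on $\xi$, define
\begin{align*}
  \Red &= \{\text{left slots seen by no blue site}\},\\
  \Blue &= \{\text{right slots seen by no red site}\}.
\end{align*}
A position is called \emph{red} if its provenance meets $\Red$,
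\emph{blue} if its provenance meets $\Blue$, and \emph{white}
otherwise. A red site inspects no blue position, and a blue site
inspects no red position. Moreover, no position is both red and blue.
This is clear in $L_0$ and is preserved by sorts, while a provenance
created by a block $\sigma$ is a subset of $U_\sigma(\xi)$.

\begin{definition}[Profile]
  The \emph{profile} of $\xi$ under $\chi$ consists of the final log,
  the memory at the end of each block, the sets $\Red$ and $\Blue$, the
  colour of each position of each list, and the numbers $\nu_u(\xi)$
  for $u\in\Red\cup\Blue$.
\end{definition}

The permutations applied by the sorts are not part of the profile. This
is why profiles are few.

\begin{lemma}\label{lem:count}
  There is a constant $K$, depending only on $c$, such that if
  $n\leq cM$ and $s\leq M$, then there are at most $2^{KbM}$ profiles
  under each colouring.
\end{lemma}
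\begin{proof}
  The log takes at most $cnb$ bits and the memory contents at most
  $c(n+s)$ bits. The two sets take $M$ bits and the colours at most
  $2(c+1)n$ bits. By~\eqref{eq:sites}, there are at most
  $2^{c^{c+1}n+M}$ possibilities for the numbers $\nu_u$.
\end{proof}

\begin{lemma}[Cut and paste]\label{lem:cut}
  Suppose that $\xi$ and $\eta$ have the same profile under $\chi$ and
  agree outside $\Red\cup\Blue$. Let $\zeta$ agree with $\eta$ on
  $\Blue$ and with $\xi$ elsewhere. Then $\zeta$ has this profile too.
\end{lemma}
\begin{proof}
  Colours of positions refer to the common profile of $\xi$ and $\eta$.
  These two runs have the same log after every step, and so they read
  the same positions. We show by induction on $t$ that all three runs
  have the same log and memory after stage $t$, and that
  \begin{quote}
    $(*)$ in $L_t$, the run on $\zeta$ has the entry of $\xi$ at every
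    nonblue position, and the entry of $\eta$ at every nonred position.
  \end{quote}
  In particular, all three runs have the same entries at white
  positions. For $t=0$ this follows from the definition of an encoding.

  Suppose that stage $t$ is a scan. We go through its blocks in order.
  Consider a block at whose start the three runs have the same log and
  memory. By symmetry we may assume that it is red. In the run on $\xi$
  it reads only nonblue positions. By $(*)$ for the earlier lists, the
  run on $\zeta$ therefore follows the run on $\xi$ step by step through
  the block. It writes the same entries, and these are at nonblue
  positions. It ends the block with the log and memory of $\xi$, which
  are also those of $\eta$. If a position written in the block is white,
  then all positions read in that step are white. The entry written
  depends only on the entries read and on the log, so it is the same
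  for $\eta$. This proves $(*)$ for the positions of the block.

  Suppose that stage $t$ sorts $L_{t'}$. Label each entry with its
  position in $L_{t'}$. Stable sorting is then sorting by a fixed strict
  linear order on pairs of a record and a label. The white labelled
  entries of $L_{t'}$ are the same for $\xi$ and $\eta$, so they come in
  the same relative order in the two sorted lists. They also fill the
  same set of positions there, because the profiles agree. Hence $\xi$
  and $\eta$ have the same labelled entry at each white position of
  $L_t$.

  Form a list $L$ by taking from $L_t$ the labelled entries of $\xi$ at
  nonblue positions and those of $\eta$ at nonred positions. By $(*)$
  for $L_{t'}$, this is a rearrangement of the labelled list $L_{t'}$ of
  $\zeta$. Any two adjacent positions form a site, so they are both
  nonblue or both nonred. Their entries in $L$ thus come from one and
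  the same sorted list, and are in the correct order. So $L$ is sorted,
  which means that it is the list $L_t$ of $\zeta$. This completes the
  induction.

  We have seen that $\zeta$ has the required log and memory contents.
  Every site inspects the same positions in the three runs. By $(*)$,
  we have $U_\sigma(\zeta)=U_\sigma(\xi)$ for red $\sigma$, and
  $U_\sigma(\zeta)=U_\sigma(\eta)$ for blue $\sigma$. So $\zeta$ has the
  same set $\Blue$ as $\xi$ and the same set $\Red$ as $\eta$. By $(*)$
  again, it has the same colours of positions. Finally, a slot
  $u\in\Red$ is seen only by red sites, so $\nu_u(\zeta)=\nu_u(\xi)$.
  Likewise $\nu_u(\zeta)=\nu_u(\eta)$ for $u\in\Blue$.
\end{proof}

\section{A lower bound for the incidence problem}

In this section, we apply Lemma~\ref{lem:cut} to a combinatorial
problem, which we will afterwards reduce to the queries of interest.

We need the expander mixing inequality. Let $A$ be the $m\times m$
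biadjacency matrix of a $k$-regular bipartite graph whose second
singular value is at most $\lambda$. Then all nonnegative vectors
$\alpha,\beta$ satisfy
\begin{equation}\label{eq:mix}
  \Bigl|\alpha^{\mathsf T}A\beta-\frac km\|\alpha\|_1\|\beta\|_1\Bigr|
  \leq\lambda\|\alpha\|_2\|\beta\|_2 .
\end{equation}
We use it for two families of graphs.
\begin{itemize}
\item For every $d\geq3$ and every $m$ of the form $d2^t$, there is a
  simple $d$-regular bipartite graph $G_{d,m}$ with $m$ vertices on each
  side and second singular value at most $2\sqrt d$. These are the
  iterated $2$-lifts of $K_{d,d}$ obtained by Marcus, Spielman and
  Srivastava~\cite{MSS15}.
\item For a prime power $p$, let $q=p^2+p+1$, and let
  $\Gamma\subseteq[q]\times[q]$ be the point-line incidence relation of
  the projective plane over $\mathbb F_p$. It is $(p+1)$-regular, with
  density $\rho=(p+1)/q\leq1/p$. Two distinct points lie on exactly one
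  common line, so its second singular value is $\sqrt p$.
\end{itemize}

\begin{definition}[Incidence problem]
  Let $P$ be a nonempty disjoint union of copies of $G_{d,m}$. The left
  and right slots are the left and right vertices of $P$, and $M$ is
  their total number. An assignment $\xi$ \emph{hits} an edge $(i,j)$ of
  $P$, with $i$ on the left, if $(\xi_i,\xi_j)\in\Gamma$. It is
  \emph{positive} if it hits some edge, and \emph{negative} otherwise.
\end{definition}

Here programs accept or reject as a function of their final log. A
randomized program \emph{solves} the problem under a given encoding if
it accepts each positive assignment, and rejects each negative one,
with probability at least $2/3$.

\begin{theorem}\label{thm:inc}
  For every $c\geq2$ there are integers $d,\kappa\geq3$ with the
  following property. Let $b,s\geq1$, let $p=2^{\kappa b}$, and let
  $m\geq\kappa s$ be of the form $d2^t$. Then, whatever the number of
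  copies of $G_{d,m}$, no randomized $(c,b,s)$-program solves the
  incidence problem under an encoding of length at most $cM$.
\end{theorem}

We first choose the constants. With $K$ as in Lemma~\ref{lem:count},
put
\[
  S=c^{c+2},\qquad w=40S,\qquad d=(80S)^2,\qquad
  \log\ell=40\cdot4^{w+d}(K+2)b .
\]
Since $\log\ell$ is linear in $b$, we can choose $\kappa\geq c^c\sqrt d$
such that, for all $b\geq1$,
\begin{equation}\label{eq:eps}
  \varepsilon:=\frac{2\ell}{\sqrt p}+\frac{2d}{p}\leq\frac{4^{-w}}{20}.
\end{equation}
In particular, $d(p+1)=d\rho q\leq q/2$. In the next three lemmas we fix
an encoding and a deterministic $(c,b,s)$-program of length $n\leq cM$.
Lemma~\ref{lem:count} applies, because $s\leq m\leq M$.

Call an edge of $P$ \emph{separated} in the run on $\xi$ if no site sees
both its ends, and each end is seen by at most $w$ sites.

\begin{lemma}\label{lem:sep}
  In every run, at least $9/10$ of the edges are separated.
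\end{lemma}
\begin{proof}
  By~\eqref{eq:sites}, we have $|U_\sigma|\leq m/\sqrt d$ and
  $\sum_\sigma|U_\sigma|\leq SM$. By~\eqref{eq:mix}, a set of
  $k\leq m/\sqrt d$ vertices in one copy of $G_{d,m}$ spans at most
  $dk^2/(4m)+\sqrt d\,k\leq2\sqrt d\,k$ edges. Summing over copies and
  sites, at most $2\sqrt d\,SM$ edges have both ends in one set
  $U_\sigma$. Also, at most $SM/w$ slots are seen by more than $w$
  sites, and these lie on at most $dSM/w$ edges. There are $dM/2$ edges
  in all. So the fraction that is not separated is at most
  $4S/\sqrt d+2S/w=1/10$.
\end{proof}

From now on, $\Pr$ and $\E$ refer to a uniformly random negative
assignment $\xi$ and an independent, uniformly random colouring $\chi$.
For an edge $e$, we write $\Pr_e$ and $\E_e$ when $\xi$ is instead
uniform among the assignments that hit $e$ and no other edge. Both kinds
of assignment exist: the neighbours of a slot exclude at most
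$d(p+1)<q$ values, so values can be chosen greedily.

Let $J$ be a set of slots. We call the slots of $J\cap(\Red\cup\Blue)$
\emph{hidden}. The \emph{$J$-view} consists of $\chi$, the profile of
$\xi$, and the values of all slots that are not hidden. A slot $u$ is
\emph{$J$-exposed} if it is hidden and its actual value has conditional
probability more than $\ell/q$, under $\Pr$, given the $J$-view.

\begin{lemma}\label{lem:entropy}
  If $J$ is an independent set of $P$, then the expected number of
  $J$-exposed slots is at most $(K+2)bM/\log\ell$.
\end{lemma}
\begin{proof}
  Condition on $\chi$ and on the values outside $J$, all of which belong
  to the view. As $J$ is independent, the restriction $\xi_J$ is now
  uniform on a product of sets of size at least $q/2$. Its entropy thus
  satisfies $H(\xi_J)\geq|J|\log q-M$. The view $V$ is a function of
  $\xi_J$. It is given by the profile, which determines the set $F$ of
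  hidden slots, and by the values on $J\setminus F$. By
  Lemma~\ref{lem:count},
  $H(V)\leq KbM+\E|J\setminus F|\cdot\log q$, and therefore
  \[
    H(\xi_J\mid V)=H(\xi_J)-H(V)\geq\E|F|\cdot\log q-(Kb+1)M .
  \]
  Let $\omega_u$ be the conditional probability of the actual value of
  $u$, given $V$. By subadditivity of entropy,
  $H(\xi_J\mid V)\leq\E\sum_{u\in F}\log(1/\omega_u)$. Hence
  \[
    \E\sum_{u\in F}\log(q\omega_u)\leq(Kb+1)M .
  \]
  Given $V$, the negative part of $\log(q\omega_u)$ has expectation at
  most $1$. Indeed, a value of conditional probability $t/q$, with
  $t<1$, contributes $(t/q)\log(1/t)\leq1/q$. So the positive parts have
  expected sum at most $(K+2)bM$. Each exposed slot contributes more
  than $\log\ell$ to that sum.
\end{proof}

We next show that making an edge the only hit can hardly lower the
probability of a profile in which one of its ends is in $\Red$ and the
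other in $\Blue$.

\begin{lemma}\label{lem:plant}
  For each edge $e=(i,j)$, let $W_e$ be a function of the profile with
  values in $[0,4^w]$, which vanishes unless $i\in\Red$ and $j\in\Blue$.
  Then the average of $\E W_e-\E_eW_e$ over all edges is at most $1/10$.
\end{lemma}
\begin{proof}
  Fix $e=(i,j)$, and let $N_e$ be the set of the $2d$ slots adjacent to
  $i$ or $j$. It contains $i$ and $j$. Fix an independent set $J_0$
  disjoint from $N_e$, and put $J_i=J_0\cup\{i\}$ and
  $J_j=J_0\cup\{j\}$. Let $v$ be a $(J_0\cup\{i,j\})$-view with
  $\Pr[v]>0$ in which $i\in\Red$ and $j\in\Blue$. Put
  \[
    h(v)=\Pr[\,i\text{ is $J_i$-exposed or }j\text{ is $J_j$-exposed}
    \mid v\,].
  \]
  We claim that
  \begin{equation}\label{eq:claim}
    \Pr\nolimits_e[v]\geq(1-h(v)-\varepsilon)\Pr[v].
  \end{equation}

  By Lemma~\ref{lem:cut}, the assignments with view $v$ form a product
  set, with one factor for the hidden slots in $\Red$ and one for the
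  hidden slots in $\Blue$. Every edge other than $e$ has at most one
  hidden end. So, among these assignments, the ones that hit no edge
  other than $e$ still form a product set. For a uniformly random member
  of this set, $\xi_i$ and $\xi_j$ are independent. Let $\alpha$ and
  $\beta$ be their distributions, and let
  $g=\alpha^{\mathsf T}\Gamma\beta$. A fraction $g$ of the set hits $e$,
  and the remaining fraction $1-g>0$ is negative.

  Any choice of values for the slots other than $i$ and $j$ that hits no
  edge among those slots has at least $(1-2d\rho)q^2$ negative
  extensions. It has at most $\rho q^2$ extensions that hit only $e$.
  Thus negative assignments outnumber those that hit only $e$ by a
  factor of at least $(1-2d\rho)/\rho$. It follows that
  \begin{equation}\label{eq:ratio}
    \frac{\Pr_e[v]}{\Pr[v]}\geq(1-2d\rho)\,\frac{g}{\rho(1-g)} .
  \end{equation}

  Under $\Pr[\,\cdot\mid v]$, the pair $(\xi_i,\xi_j)$ takes each value
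  $(x,y)\notin\Gamma$ with probability $\alpha(x)\beta(y)/(1-g)$. The
  $J_i$-view consists of $v$ and $\xi_j$. For $(x,y)$ in the support, we
  have $\Pr[\xi_i=x\mid v,\ \xi_j=y]\geq\alpha(x)$. So if $i$ is not
  $J_i$-exposed, then $\alpha(\xi_i)\leq\ell/q$. The same holds for $j$
  and $\beta$. Let $\alpha'$ and $\beta'$ be obtained by replacing all
  entries larger than $\ell/q$ with zero. Then
  \[
    \|\alpha'\|_1\|\beta'\|_1\geq(1-g)(1-h(v)),\qquad
    \|\alpha'\|_2\|\beta'\|_2\leq\ell/q .
  \]
  Applying~\eqref{eq:mix} to $\Gamma$, and using
  $\sqrt p/q\leq\rho/\sqrt p$, we obtain
  \[
    g\geq\alpha'^{\mathsf T}\Gamma\beta'
    \geq\rho\bigl((1-g)(1-h(v))-\ell/\sqrt p\,\bigr).
  \]
  If $g\leq1/2$, this gives $g/(\rho(1-g))\geq1-h(v)-2\ell/\sqrt p$. If
  $g>1/2$, the same inequality holds because its left side exceeds $1$.
  Now~\eqref{eq:claim} follows from~\eqref{eq:ratio} and
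  $2d\rho\leq2d/p$.

  Multiplying~\eqref{eq:claim} by the value of $W_e$ on $v$ and summing
  over $v$ yields
  \begin{equation}\label{eq:loss}
    \E W_e-\E_eW_e\leq4^w\bigl(\Pr[i\text{ is $J_i$-exposed}]
    +\Pr[j\text{ is $J_j$-exposed}]+\varepsilon\bigr).
  \end{equation}

  It remains to choose $J_0$ at random. Let $J$ be uniform among all
  independent sets of $P$, independently of $\xi$ and $\chi$. Let
  $\delta_u$ be the probability that slot $u$ is $J$-exposed. An
  independent set is determined by its parts inside and outside $N_e$,
  and adding $i$ to an independent set disjoint from $N_e$ keeps it
  independent. So the event $J\cap N_e=\{i\}$ has probability at least
  $4^{-d}$. Conditional on this event, $J\setminus\{i\}$ is uniform among
  the independent sets disjoint from $N_e$. The same is true of $j$.
  Averaging~\eqref{eq:loss} over all $J_0$ therefore gives
  \[
    \E W_e-\E_eW_e\leq4^{w+d}(\delta_i+\delta_j)+4^w\varepsilon .
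  \]
  As $P$ is regular, the average of $\delta_i+\delta_j$ over all edges is
  $(2/M)\sum_u\delta_u$. By Lemma~\ref{lem:entropy}, this is at most
  $2(K+2)b/\log\ell=4^{-w-d}/20$. Together with~\eqref{eq:eps}, this
  proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inc}]
  First consider a deterministic program. For $e=(i,j)$, let
  $W_e=2^{\nu_i+\nu_j}$ if the program rejects, $i\in\Red$, $j\in\Blue$
  and $\nu_i,\nu_j\leq w$. Otherwise let $W_e=0$. This is a function of
  the profile.

  The run on a fixed assignment does not depend on $\chi$. We have
  $i\in\Red$ and $j\in\Blue$ exactly when all sites that see $i$ are red
  and all sites that see $j$ are blue. This has probability
  $2^{-\nu_i-\nu_j}$ if no site sees both, and probability $0$ otherwise.
  So the mean of $W_e$ over $\chi$ is $1$ if the program rejects and $e$
  is separated, and it is $0$ in all other cases. Writing
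  $\operatorname{avg}_e$ for the average over the edges,
  Lemmas~\ref{lem:plant} and~\ref{lem:sep} give
  \[
    \operatorname{avg}_e\Pr\nolimits_e[\text{reject}]
    \geq\operatorname{avg}_e\E_eW_e
    \geq\operatorname{avg}_e\E W_e-\tfrac1{10}
    \geq\Pr[\text{reject}]-\tfrac15 .
  \]
  The distributions on assignments do not depend on the program. So the
  inequality between the outer terms holds for randomized programs as
  well. A program that solved the problem would give
  $1/3\geq2/3-1/5$, which is false.
\end{proof}

\section{Queries not computable by sorting and scanning}

In this section, we encode the incidence problem in databases. Using
many copies of $G_{d,m}$ will keep the length of the encoding within a
constant factor of $M$, with a constant that depends neither on $d$ nor
on $p$.

Let $r,Z\geq1$, and let $P$ have one copy of $G_{d,m}$ for each
$\bar z\in[Z]^r$. The slots are the pairs $(\bar z,i)$ with $i$ a vertex
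of $G_{d,m}$, so $M=2mZ^r$. Let $X$ be the set of pairs $(i,a)$ with $i$
a left vertex of $G_{d,m}$ and $a\in[q]$. Define $Y$ in the same way from
the right vertices. Put
\begin{align*}
  A_\xi&=\{((i,\xi_{\bar z,i}),\bar z)\mid i\text{ a left vertex},\
    \bar z\in[Z]^r\},\\
  B_\xi&=\{((j,\xi_{\bar z,j}),\bar z)\mid j\text{ a right vertex},\
    \bar z\in[Z]^r\},\\
  C&=\{((i,a),(j,a'))\in X\times Y\mid (i,j)\text{ an edge of }G_{d,m},\
    (a,a')\in\Gamma\}.
\end{align*}
Then $\xi$ is positive if and only if
\begin{equation}\label{eq:tri}
  \exists x\,\exists y\,\exists\bar z\;
  \bigl(A_\xi(x,\bar z)\wedge B_\xi(y,\bar z)\wedge C(x,y)\bigr).
\end{equation}
For $r=1$ this is the triangle query. To reach all cyclic queries, we
use the same two obstructions to acyclicity as the conditional lower
bounds~\cite{BDG07,BB13}, and the standard device of tagging values with
variables.

Call a conjunctive query \emph{guarded acyclic} if its body is acyclic
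and has an atom that contains all head variables.

\begin{theorem}\label{thm:ucq}
  Let $Q$ be a reduced UCQ with a disjunct that is not guarded acyclic.
  For every $c\geq2$ there is a constant $\gamma$ such that, whenever
  $N\geq s\,2^{\gamma b}$, no randomized $(c,b,s)$-program of length at
  most $cN$ computes $Q$ on $N$-databases.
\end{theorem}
\begin{proof}
  Let $Q_1$ be such a disjunct, and let $k$ be its number of atoms plus
  its number of variables.

  Suppose first that no atom of $Q_1$ contains all of its $h$ distinct
  head variables. Then $h\geq2$. Let $m$ be the largest integer with
  $km^{h-1}\leq N$. Give each head variable $m$ values of its own and
  each other variable one value, and take all resulting instances of the
  atoms as facts. This is an $N$-database with at least $m^h$ answers.
  For large $N$ we have $m^h>cN$, so the answers do not fit in the last
  list.

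  Suppose now that the body of $Q_1$ is not acyclic. We choose $r\geq1$
  and associate disjoint, nonempty sets of variables with the
  \emph{attributes} $x,y,z_1,\ldots,z_r$, as follows.
  \begin{itemize}
  \item If the primal graph has a chordless cycle $v_1,\ldots,v_t$ with
    $t\geq4$, let $r=1$, and use $\{v_1\}$, $\{v_2\}$ and
    $\{v_3,\ldots,v_t\}$.
  \item Otherwise, take a minimal clique that is contained in no atom. It
    has $r+2\geq3$ variables, and we use one for each attribute.
  \end{itemize}
  Each of these sets is connected in the primal graph. The attributes of
  an atom are those whose sets it meets. In both cases no atom has all
  attributes, some atom has exactly $x,\bar z$, some atom has exactly
  $y,\bar z$, and some atom has both $x$ and $y$.

  Take $d$ and $\kappa$ from Theorem~\ref{thm:inc} for the constant
  $ck+1$. Let $p=2^{\kappa b}$ and $Z=dq^2$. Choose $\gamma$ such that
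  $2^{\gamma b}\geq2kd\kappa Z^r$ for all $b\geq1$. Given
  $N\geq s2^{\gamma b}$, let $m$ be the largest number of the form $d2^t$
  with $kmZ^r\leq N$. It exists, and maximality gives
  \[
    N<2kmZ^r=kM,\qquad m\geq\kappa s .
  \]

  We now define a database $D_\xi$. Let $x$ range over $X$, $y$ over $Y$,
  and $z_1,\ldots,z_r$ over $[Z]$. Which valuations of the attributes of
  an atom are \emph{allowed} depends on these attributes:
  \begin{itemize}
  \item if they are exactly $x,\bar z$, the valuations in $A_\xi$;
  \item if they are exactly $y,\bar z$, the valuations in $B_\xi$;
  \item if they include $x$ and $y$, the valuations with $(x,y)\in C$;
  \item in every other case, all valuations.
  \end{itemize}
  Each atom and each valuation allowed for it give one fact of $D_\xi$.
  It is obtained by replacing each variable $v$ of the atom with $(v,a)$,
  where $a$ is the value of the attribute of $v$, or a dummy symbol if
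  $v$ has no attribute. We call $v$ the \emph{tag} of this value. All
  these facts are distinct.

  Each atom contributes at most $mZ^r$ facts. This is clear in the first
  two cases. In the third, one of $z_1,\ldots,z_r$ is missing and
  $|C|\leq mdq^2=mZ$. In the fourth there are at most
  $\max(mqZ^{r-1},Z^r)$ valuations. Each variable is the tag of at most
  $mZ^r$ possible values. So all $D_\xi$ are $N$-databases over one set
  of values. A fact from the first two cases depends on the value of a
  single slot, and the other facts are constant. Listing the facts in a
  fixed order, and padding with blanks, is therefore an encoding in the
  sense of Section~\ref{sec:cut}.

  Call a tuple \emph{marked} if its tags spell the head of $Q_1$. We
  claim that $Q(D_\xi)$ contains a marked tuple if and only if $\xi$ is
  positive. A solution of~\eqref{eq:tri} is allowed for every atom, so it
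  yields a marked answer to $Q_1$. Conversely, let a homomorphism $\phi$
  from a disjunct $Q'$ into $D_\xi$ produce a marked tuple. Following
  $\phi$ by the map that takes each value to its tag gives a homomorphism
  $\psi$ from $Q'$ to $Q_1$. As $Q$ is reduced, $Q'=Q_1$ and $\psi$ is an
  automorphism. So $\phi\circ\psi^{-1}$ is a homomorphism that sends each
  variable $v$ to a value with tag $v$. It maps each atom to a fact
  generated by that same atom. Two variables with the same attribute that
  share an atom thus receive the same second component. By connectedness,
  so do all variables with that attribute. We obtain one valuation of all
  attributes that is allowed for every atom, and it
  satisfies~\eqref{eq:tri}. This proves the claim.

  Given a program for $Q$ as in the statement, add a scan that logs
  whether each record of the last list is a marked tuple. The result is a
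  randomized $(ck+1,b,s)$-program of length at most $ckM$ that solves the
  incidence problem. This contradicts Theorem~\ref{thm:inc}.
\end{proof}

If $s\leq N^{1-\epsilon}$ for a fixed $\epsilon>0$, the theorem shows
that $b=\Omega(\log N)$ is necessary. For Boolean queries this is
optimal, since with $O(\log N)$ bits per step one scan can copy the whole
database to the log. If $b$ is constant, the theorem gives $s=\Omega(N)$,
whereas $O(N\log N)$ bits of memory suffice to hold the database.

We can now state the characterization.

\begin{theorem}\label{thm:main}
  For a reduced UCQ $Q$, the following are equivalent.
  \begin{enumerate}
  \item Every disjunct of $Q$ is guarded acyclic.
  \item $Q$ is expressible in \SA{}.
  \item $Q$ is computed by an $O(1)$-plan.
  \item $Q$ is computed by an $f$-plan for some function
    $f\colon\mathbb N\to\mathbb N$.
  \item There are a constant $c$ and a function $s(N)=o(N)$ such that,
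    for every $N\geq1$, some randomized $(c,c,s(N))$-program of length at
    most $cN$ computes $Q$ on $N$-databases.
  \end{enumerate}
\end{theorem}
\begin{proof}
  That 1 implies 2 is classical~\cite{BC81,Yan81}. For each disjunct,
  root a join tree at an atom containing the head variables. Handle
  repeated variables by selections, take semijoins from the leaves to the
  root, and project. That 2 implies 3 is Theorem~\ref{thm:upper}, and 3
  trivially implies 4. The second part of Lemma~\ref{lem:sim} shows that
  4 implies 5. Finally, 5 implies 1 by Theorem~\ref{thm:ucq}.
\end{proof}

The theorem also gives an operational description of the guarded
fragment, within the homomorphism-preserved sentences.

\begin{corollary}
  Let $\varphi$ be a first-order sentence over a database schema,
  interpreted over the active domain and preserved under homomorphisms
  between databases. Over nonempty databases, $\varphi$ is computed by an
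  $f$-plan for some $f$ if and only if it is equivalent to a sentence of
  the guarded fragment.
\end{corollary}
\begin{proof}
  Guarded sentences and Boolean \SA{} expressions define the same
  properties of nonempty databases~\cite{LTV04}. So the `if' direction
  follows from Theorem~\ref{thm:upper}. For the converse we use Rossman's
  theorem~\cite{Ros08}: a first-order sentence preserved under
  homomorphisms on finite structures is equivalent on them to an
  existential positive sentence. Thus, on nonempty databases, $\varphi$
  is unsatisfiable or equivalent to a reduced UCQ. In the latter case the
  proof of Theorem~\ref{thm:main} applies, as the databases used in
  Theorem~\ref{thm:ucq} are nonempty.
\end{proof}

Transitivity is not a UCQ, but the same construction applies to it if we
store the complement of $C$.

\begin{theorem}\label{thm:trans}
  For every $c\geq2$ there is a constant $\gamma$ such that, whenever
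  $N\geq s^2\,2^{\gamma b}$, no randomized $(c,b,s)$-program of length at
  most $cN$ computes, on $N$-databases, whether a binary relation is
  transitive.
\end{theorem}
\begin{proof}
  Take $d$ and $\kappa$ from Theorem~\ref{thm:inc} for the constant
  $6c+1$, and let $p=2^{\kappa b}$. Choose $\gamma$ such that
  $2^{\gamma b}\geq12(d\kappa q)^2$ for all $b\geq1$. Let $m$ be the
  largest number of the form $d2^t$ with $3m^2q^2\leq N$. Put $r=1$ and
  $Z=mq^2$. Then $N<12m^2q^2=6M$ and $m\geq\kappa s$.

  On the disjoint union of $X$, $[Z]$ and $Y$, consider the relation
  \[
    R_\xi=A_\xi\ \cup\ \{(z,y)\mid(y,z)\in B_\xi\}\ \cup\
    \bigl((X\times Y)\setminus C\bigr).
  \]
  There are at most $3m^2q^2$ facts and at most as many possible values,
  so $R_\xi$ is an $N$-database. As before, listing its facts is an
  encoding. Every path of length two goes from $X$ through $[Z]$ to $Y$.
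  So $R_\xi$ fails to be transitive exactly when~\eqref{eq:tri} holds. A
  program for transitivity, followed by a scan that logs its answer,
  would contradict Theorem~\ref{thm:inc}.
\end{proof}

Together with Lemma~\ref{lem:sim}, Theorems~\ref{thm:ucq}
and~\ref{thm:trans} answer both versions of the question in~\cite{FCM}.

\begin{corollary}
  For no function $f$ does an $f$-plan compute transitivity, or the
  triangle query
  $\exists x\exists y\exists z\,(R(x,y)\wedge R(y,z)\wedge R(z,x))$.
  Moreover, if $f(n)=o(n)$, then for every $f$-plan, all sufficiently
  large $N$ and every set of $N$ values, the plan answers the triangle
  query incorrectly on some $N$-database over that set.
\end{corollary}

\section{Impact of aggregation}

In this section, we draw a consequence that does not mention machines.
Practical query algebras have grouping and computed columns, and these
make more queries expressible with small intermediate results. For
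example, $R=\pi_1(R)\times\pi_2(R)$ can be tested by comparing $|R|$ with
$|\pi_1(R)|\cdot|\pi_2(R)|$. So the characterization of linear
expressions in~\cite{LV07} does not extend to such algebras. We show that
it does remain true for UCQs.

Assume that the universe is linearly ordered and contains the natural
numbers. By the \emph{extended algebra} we mean the algebra, under set
semantics, with the following operations: union, difference, equijoin,
semijoin on equalities, selection by an arbitrary predicate, application
of an arbitrary function to every tuple, and grouping with the aggregates
\textsc{count}, \textsc{min} and \textsc{max}. An expression is
\emph{linear} if each of its subexpressions yields $O(N)$ tuples on
databases with at most $N$ facts.

\begin{theorem}
  A UCQ has a linear expression in the extended algebra if and only if it
  is expressible in \SA{}. Transitivity has no linear expression in the
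  extended algebra.
\end{theorem}
\begin{proof}
  Expressions of \SA{} are linear. By Theorems~\ref{thm:main}
  and~\ref{thm:trans}, it suffices to simulate a linear expression by
  $(c,c,1)$-programs of length $cN$, for a constant $c$. We keep each
  intermediate result as a duplicate-free list padded with blanks. A
  selection takes one scan. Applying a function takes one scan, followed
  by duplicate elimination.

  For duplicate elimination and the remaining operations, first log which
  positions of the operands are nonblank. Then copy their tuples into one
  list, noting in each record which operand it came from. Sort this list
  by the relevant key: the join columns, the grouping columns, or the
  whole tuple. For \textsc{min} and \textsc{max}, break ties by the
  aggregated column. In another scan, log for each position whether it is
  blank, which operand it belongs to, and whether its key equals the
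  preceding one.

  The log now determines the boundaries and the sizes of all groups. Each
  tuple of the result is a function of the log and of at most two
  records, at positions determined by the log. By linearity, one further
  scan can write all these tuples. Several aggregates over the same groups
  are computed one at a time and then joined.
\end{proof}

The simulation does not cover sums of arbitrary numbers, which can carry
too many bits from the memory into a record. For the same reason, our
bounds do not apply to the streaming model with a sorting primitive of
Aggarwal et al.~\cite{ADRR04}, where the records written may depend
freely on the memory. Nor do they imply a time lower bound on a RAM.

\begin{thebibliography}{99}

\bibitem{ADRR04} G.~Aggarwal, M.~Datar, S.~Rajagopalan, and M.~Ruhl.
On the streaming model augmented with a sorting primitive.
In \emph{Proc.\ FOCS}, pages 540--549, 2004.

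\bibitem{Ajt02} M.~Ajtai.
Determinism versus nondeterminism for linear time RAMs with memory
restrictions. \emph{J. Comput.\ Syst.\ Sci.}, 65(1), 2002.

\bibitem{BDG07} G.~Bagan, A.~Durand, and E.~Grandjean.
On acyclic conjunctive queries and constant delay enumeration.
In \emph{Proc.\ CSL}, 2007.

\bibitem{BJKS04} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar.
An information statistics approach to data stream and communication
complexity. \emph{J. Comput.\ Syst.\ Sci.}, 68(4), 2004.

\bibitem{BJR07} P.~Beame, T.~S. Jayram, and A.~Rudra.
Lower bounds for randomized read/write stream algorithms.
In \emph{Proc.\ STOC}, pages 689--698, 2007.

\bibitem{BKS17} P.~Beame, P.~Koutris, and D.~Suciu.
Communication steps for parallel query processing.
\emph{J. ACM}, 64(6), 2017.

\bibitem{BSSV03} P.~Beame, M.~Saks, X.~Sun, and E.~Vee.
Time-space trade-off lower bounds for randomized computation of decision
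problems. \emph{J. ACM}, 50(2), 2003.

\bibitem{BFMY83} C.~Beeri, R.~Fagin, D.~Maier, and M.~Yannakakis.
On the desirability of acyclic database schemes.
\emph{J. ACM}, 30(3):479--513, 1983.

\bibitem{BC81} P.~A. Bernstein and D.-M.~W. Chiu.
Using semi-joins to solve relational queries. \emph{J. ACM}, 28(1), 1981.

\bibitem{BG81} P.~A. Bernstein and N.~Goodman.
Power of natural semijoins. \emph{SIAM J. Comput.}, 10(4), 1981.

\bibitem{BRS93} A.~Borodin, A.~Razborov, and R.~Smolensky.
On lower bounds for read-$k$-times branching programs.
\emph{Computational Complexity}, 3, 1993.

\bibitem{BB13} J.~Brault-Baron.
\emph{De la pertinence de l'\'enum\'eration: complexit\'e en logiques
propositionnelle et du premier ordre}. PhD thesis, Universit\'e de Caen,
2013.

\bibitem{CM77} A.~K. Chandra and P.~M. Merlin.
Optimal implementation of conjunctive queries in relational data bases.
In \emph{Proc.\ STOC}, 1977.

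\bibitem{FCM} M.~Grohe, Y.~Gurevich, D.~Leinders, N.~Schweikardt,
J.~Tyszkiewicz, and J.~Van den Bussche.
Database query processing using finite cursor machines.
\emph{Theory Comput.\ Syst.}, 44(4), 2009. Conference version in
\emph{Proc.\ ICDT}, LNCS 4353, pages 284--298, 2007.

\bibitem{GS05} M.~Grohe and N.~Schweikardt.
Lower bounds for sorting with few random accesses to external memory.
In \emph{Proc.\ PODS}, pages 238--249, 2005.

\bibitem{KSS23} J.~Keppeler, T.~Schwentick, and C.~Spinrath.
Work-efficient query evaluation in constant time with PRAMs.
arXiv:2301.08178.

\bibitem{LTV04} D.~Leinders, J.~Tyszkiewicz, and J.~Van den Bussche.
The semijoin algebra and the guarded fragment. arXiv:cs/0407007, 2004.

\bibitem{LV07} D.~Leinders and J.~Van den Bussche.
On the complexity of division and set joins in the relational algebra.
\emph{J. Comput.\ Syst.\ Sci.}, 73(4), 2007.

\bibitem{MSS15} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava.
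Interlacing families I: Bipartite Ramanujan graphs of all degrees.
\emph{Ann.\ of Math.}, 182(1), 2015.

\bibitem{Men25} S.~Mengel.
Lower bounds for conjunctive query evaluation. arXiv:2506.17702, 2025.

\bibitem{PS14} R.~Pagh and F.~Silvestri.
The input/output complexity of triangle enumeration.
In \emph{Proc.\ PODS}, 2014.

\bibitem{Raz92} A.~A. Razborov.
On the distributional complexity of disjointness.
\emph{Theoret.\ Comput.\ Sci.}, 106(2), 1992.

\bibitem{Ros08} B.~Rossman.
Homomorphism preservation theorems. \emph{J. ACM}, 55(3), 2008.

\bibitem{Yan81} M.~Yannakakis.
Algorithms for acyclic database schemes. In \emph{Proc.\ VLDB}, 1981.

\end{thebibliography}

\end{document}
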